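\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}_{c}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OT}{\mathrm{OT}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf\large\MakeUppercase{On the Necessity of Optimal Transport and Its Dual Loss in Matching Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.} Flow Matching (FM) and Action Matching (AM) learn a map between two distributions by minimizing an expected loss over samples. On optimal vector fields, both losses are known to turn into the dual loss of Optimal Transport (OT). In this paper, we prove that this outcome is forced. Take any family of maps that can approximately connect all pairs of distributions. Suppose that a loss on one source sample and one independent target sample identifies the maps that transport the source to the target, and that its optimal value is continuous. Then all maps in the family are optimal for a single cost. If the maps are invertible, the family is closed under shifts and the dimension is at least two, they are Brenier maps up to a linear change of variables, and the loss is the dual OT loss. For Brenier maps we also treat every batch size: any consistent loss is a multiple of the dual loss to first order on rare modes. If the loss evaluates the potential at a bounded number of points, this multiple is zero. The last claim holds for deterministic losses and, from dimension five on, for Monte Carlo losses with bounded second moments.

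\section{Background and related works}
In this section, we review the matching losses, the identities that connect them with OT, and the closest results on characterizing losses and costs.

We write $\Pc$ for the compactly supported distributions on $\R^D$. Convergence in $\Pc$ means weak convergence with supports in a common ball. The symbol $\#$ denotes push-forward. A function of the form $f(x)+g(y)$ is called \textit{separable}.

\paragraph{Flow Matching (FM) \cite{lipman,liu} and Action Matching (AM) \cite{am}.} Given a random path $x_t$ from $x_0\sim p_0$ to $x_1\sim p_1$, these methods fit a vector field $u_t$ or its potential $s_t$ with the losses
\begin{align*}
\LL_{FM}(u)&=\mathbb{E}\int_0^1\|u_t(x_t)-\dot x_t\|^2dt,\\
\LL_{AM}(s)&=\mathbb{E}\Big[s_0(x_0)-s_1(x_1)+\int_0^1\big(\tfrac12\|\nabla s_t\|^2+\partial_ts_t\big)(x_t)\,dt\Big].
\end{align*}
In the basic setup, the endpoints are independent and are joined by a fixed, possibly random, interpolation rule. After averaging over the path, either loss becomes
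\begin{equation}\label{eq:loss}
\LL(\theta;p_0,p_1)=\iint \ell_\theta(x,y)\,dp_0(x)\,dp_1(y),
\end{equation}
where $\theta$ denotes the model and $\ell_\theta$ does not depend on $p_0,p_1$.

\paragraph{Optimal Transport (OT) \cite{villani}.} For a continuous cost $c$, let $\OT_c(p_0,p_1)$ be the minimum of $\int c\,d\pi$ over plans $\pi$ with marginals $p_0,p_1$. It is continuous on $\Pc\times\Pc$ \cite[Theorem 5.20]{villani}. We call continuous functions $(f,g)$ a \textit{dual pair} of a map $T$ if the \textit{gap} $c(x,y)-f(x)-g(y)$ is nonnegative and vanishes on the graph of $T$. The pair is \textit{exact} if the gap vanishes nowhere else. In that case, integrating the gap shows that $T$ gives the unique optimal plan between $p_0$ and $T\#p_0$ for every $p_0\in\Pc$.

For the quadratic cost, optimal maps are gradients of convex functions $\Psi$ (Brenier maps). They are found by minimizing the dual loss
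$$\LL_{OT}(\Psi)=\int\Psi\,dp_0+\int\overline\Psi\,dp_1,\qquad \overline\Psi(y)=\sup_x\,[\la x,y\ra-\Psi(x)].$$
The inner problem defining the conjugate $\overline\Psi$ is a major computational burden \cite{amos}.

\paragraph{Matching with optimal vector fields \cite{ofm,note}.} The optimal vector field $u^\Psi=\nabla s^\Psi$ carries each point $x$ to $\nabla\Psi(x)$ along a straight line. Kornilov, Mokrov, Gasnikov and Korotin \cite{ofm} proved that $\LL_{FM}(u^\Psi)=2\LL_{OT}(\Psi)+\mathrm{Const}$ for the linear interpolation of any plan. Kornilov and Korotin \cite{note} proved that $\LL_{AM}(s^\Psi)=\LL_{OT}(\Psi)+\mathrm{Const}$ for any path of distributions. Dual losses also emerge from bridge matching \cite{lightsbm} and from a Hopf--Lax construction on manifolds \cite{morph}. Each of these works starts from an OT problem and a particular loss, and verifies an identity. We ask the converse question: could another loss, or another class of vector fields, have produced something different?

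\paragraph{Elicitation \cite{savage,lambert,fk}.} This theory describes the losses whose expectation is minimized at a prescribed feature of a distribution. Its general characterizations are stated in terms of an unspecified concave optimal value and its supergradients \cite{fk}. We borrow from it the idea of studying the optimal value, and of comparing losses across the walls of a polyhedral subdivision \cite{lambert}. Unlike in that theory, the product distributions in \eqref{eq:loss} do not form a convex set, and we determine the optimal value itself. Lemma \ref{lem:ridge} is a standard Pexider-type argument, which we use in the spirit of Roberts' theorem on affine maximizers \cite{roberts}.

\paragraph{Inverse OT and other transports \cite{inverse,cmp,delara}.} Inverse OT assumes that a cost exists and asks whether plans or optimal values identify it \cite{inverse,cmp}. De Lara and Ganassali \cite{delara} compare Brenier maps with alternatives such as Knothe--Rosenblatt maps and ask how to choose among them. To our knowledge, neither the existence of a cost nor the uniqueness of the dual loss has previously been derived from the requirement that the maps can be trained.

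\section{Equivalence of Consistent Matching and Optimal Transport}\label{sec:main}
In this section, we show that a rich family of maps can be trained by a loss of the form \eqref{eq:loss} exactly when it consists of OT maps.

Let $\{T_\theta\}_{\theta\in\Theta}$ be continuous surjections $\R^D\to\R^D$ with graphs $\Gamma_\theta$, for example the flow maps of some class of vector fields. The family is \textit{universal} if for all finitely supported $p_0,p_1$ there are models $\theta_n$ and distributions $p^n$ such that $p^n\to p_0$ and $T_{\theta_n}\#p^n\to p_1$ weakly.

A \textit{loss} is a collection of continuous functions $\ell_\theta:\R^D\times\R^D\to\R$. The set $\Theta$ is arbitrary, and no regularity in $\theta$ is assumed. We call a loss \textit{admissible} if it has the following three properties.
\begin{itemize}
\item \textit{Consistency.} Every $\theta$ minimizes $\LL(\cdot\,;p_0,T_\theta\#p_0)$ for every $p_0\in\Pc$ with a smooth density. By mollification, this then holds for all $p_0\in\Pc$.
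\item \textit{Stability.} There is a continuous function $V:\Pc\times\Pc\to\R$ such that $\LL(\theta;p_0,p_1)=V(p_0,p_1)$ whenever $T_\theta\#p_0=p_1$.
\item \textit{Strictness.} With $h(x,y):=V(\delta_x,\delta_y)$, we have $\ell_\theta>h$ outside $\Gamma_\theta$.
\end{itemize}
Consistency says that the loss never rejects a model that transports $p_0$ to $p_1$. In families where this transport is essentially unique, such as Brenier or Knothe--Rosenblatt maps, it is the usual Fisher consistency. Unrestricted FM is not consistent in this sense, since it selects one transport out of many according to the interpolation. A consistent loss is stable whenever $\inf_\theta\LL$ is finite and continuous. Strictness then says that a wrong map is not a minimizer for a pair of point masses.

\begin{theorem}\label{thm:main}
A universal family has an admissible loss if and only if there is a continuous cost $c$ for which every $T_\theta$ has an exact dual pair.

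Given an admissible loss, the cost can be chosen so that
\begin{equation}\label{eq:value}
V(p_0,p_1)=\iint(h+c)\,dp_0\,dp_1-\OT_c(p_0,p_1),
\end{equation}
and so that, whenever the dual pair $(f_\theta,g_\theta)$ of $T_\theta$ is unique up to constants,
\begin{equation}\label{eq:gap}
\ell_\theta(x,y)=h(x,y)+c(x,y)-f_\theta(x)-g_\theta(y).
\end{equation}
This uniqueness holds if $T_\theta$ is locally Lipschitz and $\ell_\theta-h$ is differentiable.
\end{theorem}

\begin{proof}
If exact dual pairs are given, take their gaps as the loss, and let $V$ be given by \eqref{eq:value} with $h=0$. Weak duality gives $\LL(\theta;p_0,p_1)\ge V(p_0,p_1)$, with equality when $T_\theta\#p_0=p_1$. So this loss is admissible. For the converse, fix an admissible loss.

\smallskip
\textit{Step 1: limits of graphs.} Let $p,q$ have finite supports $X,Y$, and take $\theta_n,p^n$ from the definition of universality. The plans $(\mathrm{id},T_{\theta_n})\#p^n$ are tight, so a subsequence converges to a plan between $p$ and $q$. Its support $E\subset X\times Y$ projects onto both $X$ and $Y$. Every $e\in E$ is a limit of points $(x_n^e,y_n^e)\in\Gamma_{\theta_n}$.

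For any distribution $\gamma$ on $E$, with marginals $p',q'$, set
$$p'_n=\sum_e\gamma_e\delta_{x_n^e},\qquad q'_n=\sum_e\gamma_e\delta_{y_n^e}=T_{\theta_n}\#p'_n.$$
These converge to $p',q'$ in $\Pc$. Consistency and stability give, for every $\theta$,
\begin{equation}\label{eq:limit}
\LL(\theta;p'_n,q'_n)\ \ge\ \LL(\theta_n;p'_n,q'_n)\ \longrightarrow\ V(p',q').
\end{equation}
In particular, $\LL(\theta;p,q)\ge V(p,q)$ for all $\theta$ and all finitely supported $p,q$.

The function $h$ is continuous. We subtract it from every $\ell_\theta$ and subtract its integral from $V$. From now on $h=0$ and $\ell_\theta\ge0$, with equality exactly on $\Gamma_\theta$.

\smallskip
\textit{Step 2: a limit loss.} We claim that there is a matrix $L\ge0$ on $X\times Y$ which vanishes on $E$ and satisfies
\begin{equation}\label{eq:cell}
V(p',q')=p'^{\top}Lq'\quad\text{for the marginals $p',q'$ of every distribution on $E$.}
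\end{equation}
Apply \eqref{eq:limit} with $\gamma=\frac12(\delta_e+\delta_{e'})$. It shows that the nonnegative numbers $\ell_{\theta_n}(x_n^e,y_n^{e'})$ are bounded. Along a subsequence they converge to limits $\Lambda(e,e')$, with $\Lambda(e,e)=0$.

Suppose that $e$ and $\tilde e$ have the same first coordinate. Take $\gamma=\eps\delta_e+(1-\eps)\delta_{e'}$, and in $p'_n$ move the mass $\eps$ from $x_n^e$ to $x_n^{\tilde e}$. We have $\LL(\theta_n;\cdot)=V$ before the move and $\LL(\theta_n;\cdot)\ge V$ after it, while $V$ changes by $o(1)$. Therefore
$$\eps^2\Lambda(\tilde e,e)+\eps(1-\eps)\big[\Lambda(\tilde e,e')-\Lambda(e,e')\big]\ge0 .$$
Dividing by $\eps$ and letting $\eps\to0$ gives $\Lambda(\tilde e,e')\ge\Lambda(e,e')$. Exchanging $e$ and $\tilde e$ gives equality. The same argument applies to the target. Thus $\Lambda(e,e')$ depends only on the first coordinate of $e$ and the second coordinate of $e'$. This defines $L$, and \eqref{eq:cell} follows from \eqref{eq:limit}.

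\smallskip
\textit{Step 3: a cost on finite sets.} Fix finite sets $X,Y$ with at least two points each. Cut the relative interior of the product of simplices $\mathcal P(X)\times\mathcal P(Y)$ into open chambers by the hyperplanes $p(I)=q(J)$, where $I\subset X$ and $J\subset Y$ are nonempty proper subsets.

By the supply--demand theorem \cite{gale}, a set $E$ carries a plan between $p$ and $q$ if and only if $p(I)\le q(E(I))$ for all $I\subset X$. Here $E(I)$ is the set of neighbors of $I$ in $E$. Apply Steps 1 and 2 at one point of a chamber. The resulting $E$ then carries a plan for every point of that chamber. Hence $V=p^\top Lq$ on the chamber and, by continuity, on its closure.

Let $L,L'$ belong to two chambers with a common wall in the hyperplane $p(I)=q(J)$. The polynomial $p^\top(L-L')q$ vanishes on an open piece of this hyperplane. So on $\mathcal P(X)\times\mathcal P(Y)$ we have
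$$p^\top(L-L')q=\big(p(I)-q(J)\big)\,\alpha(p,q)$$
for some affine $\alpha$. The left side is affine in $p$ for fixed $q$, and $p(I)$ is not constant, so $\alpha$ does not depend on $p$. Likewise it does not depend on $q$. Evaluating at point masses shows that $L-L'$ is separable.

Any two chambers are joined by a sequence of such wall crossings. Let $C$ be the matrix of one chamber. The matrix of any chamber then has the form $L(x,y)=C(x,y)-f(x)-g(y)$. Since $L\ge0$ and $L=0$ on $E$, every plan on $E$ is optimal for $C$, with cost $\int f\,dp+\int g\,dq$. Consequently,
\begin{equation}\label{eq:finite}
V(p,q)=p^\top Cq-\OT_C(p,q)\quad\text{on all of }\mathcal P(X)\times\mathcal P(Y).
\end{equation}

\textit{Step 4: a cost on $\R^D$.} Adding a separable matrix to $C$ preserves \eqref{eq:finite}. Conversely, if $C'$ also satisfies \eqref{eq:finite}, then the polynomial $p^\top(C-C')q=\OT_C-\OT_{C'}$ is piecewise affine. It is therefore affine, and $C-C'$ is separable. So if $0\in X\cap Y$, there is exactly one solution with $C(0,\cdot)=0$ and $C(\cdot,0)=0$. These solutions agree under restriction to subsets, and together they define $c:\R^D\times\R^D\to\R$.

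For $z=(x,y)$ and $z'=(x',y')$, define the cross-difference and two mixtures:
\begin{gather*}
\square(z,z')=c(x,y')+c(x',y)-c(x,y)-c(x',y'),\\
p_\eps=\eps\delta_x+(1-\eps)\delta_{x'},\qquad q_\eps=\eps\delta_y+(1-\eps)\delta_{y'}.
\end{gather*}
Solving the two-point OT problem in \eqref{eq:finite} gives
\begin{equation}\label{eq:two}
V(p_\eps,q_\eps)=\eps(1-\eps)\,\square+\min(\eps,1-\eps)\max(-\square,0).
\end{equation}
At $\eps=\frac12$ this equals $|\square|/4$. Taking $y'=0$ shows that $|c(x,y)-c(x',y)|$ is a continuous function of $(x,x',y)$. Similarly, $|c(x,y)-c(x,y')|$ is continuous. Hence $c$ is continuous, and \eqref{eq:finite} extends to \eqref{eq:value} by approximation.

\smallskip
\textit{Step 5: dual pairs.} Fix any $\theta$ and any $z'\in\Gamma_\theta$. For arbitrary $z$, put $S=\ell_\theta(x,y')+\ell_\theta(x',y)$. Then
$$\eps(1-\eps)S+\eps^2\ell_\theta(z)=\LL(\theta;p_\eps,q_\eps)\ge V(p_\eps,q_\eps).$$
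Dividing by $\eps\to0$ and using \eqref{eq:two} gives $S\ge\max(\square,0)$. If $z\in\Gamma_\theta$, equality holds for all $\eps$. Then $S=\max(\square,0)$, and $\eps=\frac12$ gives $S=|\square|$, so $S=\square$. Define
$$f^{z'}(x)=c(x,y')-\ell_\theta(x,y'),\qquad g^{z'}(y)=c(x',y)-c(x',y')-\ell_\theta(x',y).$$
Their gap is $S-\square$, so they form a dual pair of $T_\theta$. At the points $(x,y')$ this gap equals $\ell_\theta(x,y')$. Every $y'$ occurs because $T_\theta$ is onto. If the dual pair is unique up to constants, this proves \eqref{eq:gap}.

In general, strictness shows that the open sets where these gaps are positive cover the complement of $\Gamma_\theta$. Take a countable subcover. Form a convex combination of the corresponding pairs, with positive weights decaying fast enough for locally uniform convergence. The result is an exact dual pair.

Finally, for any dual pair $(f,g)$ and $z,z'\in\Gamma_\theta$, we have
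$$c(x,y)-c(x',y)\le f(x)-f(x')\le c(x,y')-c(x',y').$$
This interval has length $\square=S$. If the normalized $\ell_\theta$ is differentiable, its gradient vanishes at its minimum $z'$. If $T_\theta$ is also locally Lipschitz, then $S=o(\|x-x'\|)$. So the difference of any two choices of $f$ has zero derivative everywhere and is constant. Since $T_\theta$ is onto, $f$ determines $g$.
\end{proof}

\noindent Neither the single source sample nor universality can be dropped. Let $\kappa$ be a Gaussian kernel. With two source samples, the loss $\kappa(Tx,T\tilde x)-2\kappa(Tx,y)$ is the squared maximum mean discrepancy \cite{mmd} up to a constant, so it identifies the transports in any family. For the non-universal family of isometries, the first term does not depend on $T$, so $-\kappa(Tx,y)$ is admissible. This family contains both $x\mapsto x$ and $x\mapsto-x$, which cannot both be the unique optimal map from a centered ball to itself.

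\section{Shift Invariance and Brenier Maps}
In this section, we identify the cost when the family has no preferred origin in either space. We say that a function $\phi$ \textit{increases along} $n\neq0$ if $\la x-x',n\ra>0$ implies $\phi(x)\ge\phi(x')$.

\begin{lemma}\label{lem:ridge}
Let $U$ be an open ball or $\R^D$. Suppose that $\phi_1+\phi_2=\phi_3$ on $U$, that each $\phi_i$ increases along $n_i$, and that $n_1,n_2,n_3$ are pairwise linearly independent. Then $\phi_i(x)=a_i\la x,n_i\ra+b_i$ with $a_i\ge0$.
\end{lemma}
\begin{proof}
Restrict $\phi_i$ to the line in direction $n_i$ through the center of $U$ (any point if $U=\R^D$). This gives a nondecreasing function $r_i$ of $\tau=\la x,n_i\ra$, with $r_i(\tau-)\le\phi_i(x)\le r_i(\tau+)$ on $U$. Thus $\phi_i=r_i(\la\cdot,n_i\ra)$ outside countably many hyperplanes.

Choose $e_1\perp n_1$ and $e_2\perp n_2$, neither orthogonal to $n_3$. Applying the distributional derivative $\partial_{e_1}\partial_{e_2}$ to the identity gives $r_3''=0$. A monotone function that is affine almost everywhere on an open interval is affine everywhere on it. So $r_3$ is affine and $\phi_3=r_3(\la\cdot,n_3\ra)$ on all of $U$. The other two indices are treated in the same way.
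\end{proof}

\begin{theorem}\label{thm:shift}
Let $D\ge2$. Consider a universal family of homeomorphisms of $\R^D$ that is closed under all shifts $T\mapsto T(\cdot+u)+v$, and an admissible loss for it. Then there are an invertible matrix $M$, convex $C^1$ functions $\Psi_\theta$ and a continuous function $b$ such that, for all $\theta$,
$$MT_\theta=\nabla\Psi_\theta,\qquad \ell_\theta(x,y)=\Psi_\theta(x)+\overline{\Psi_\theta}(My)+b(x,y).$$
If the family contains the identity, then $M$ is symmetric positive definite, and all $T_\theta$ are optimal for the quadratic cost $\frac12\la x-y,M(x-y)\ra$.
\end{theorem}

\begin{proof}
Take the cost $c$ constructed in Theorem \ref{thm:main}, with $c(0,\cdot)=c(\cdot,0)=0$, and put
$$\square_{u,v}(x,y)=c(x+u,y)+c(x,y+v)-c(x,y)-c(x+u,y+v).$$
Let $P$ be the closed set of $(u,v)$ for which $\square_{u,v}\ge0$ everywhere. We will use the identities
\begin{align*}
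\square_{u+u',v}(x,y)&=\square_{u,v}(x,y)+\square_{u',v}(x+u,y),\\
\square_{-u,v}(x,y)&=-\square_{u,v}(x-u,y),
\end{align*}
and their analogs in $v$.

\smallskip
\textit{Step 1: the sections of $P$ are half-spaces.} Call $(u,v)$ a \textit{chord} if it is the difference of two distinct points on one graph. By shift invariance, any two points that differ by a chord lie on a common graph. Their cross-difference is the sum of two values of an exact gap outside that graph, so it is positive. Hence a chord satisfies $(u,v)\in P$, while $(-u,v)\notin P$ and $(u,-v)\notin P$.

For $u,v\ne0$, apply Step 1 of Theorem \ref{thm:main} to the uniform distributions on $\{0,u\}$ and $\{0,v\}$. The set $E$ contains one of the two perfect matchings. So $(u,v)$ or $(-u,v)$ is a limit of chords and belongs to $P$.

Fix $v\ne0$. The section $P_v=\{u:(u,v)\in P\}$ is closed, is stable under addition, and satisfies $P_v\cup(-P_v)=\R^D$. If $mu\in P_v$ for an integer $m\ge1$, then $u\in P_v$: otherwise $-u\in P_v$ and $u=mu+(m-1)(-u)\in P_v$. Thus $P_v$ is a closed convex cone. Surjectivity provides a chord $(u,v)$, so $P_v\ne\R^D$. Together with $P_v\cup(-P_v)=\R^D$, this gives
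$$P_v=\{u:\la u,n_v\ra\ge0\}\quad\text{for some }n_v\ne0.$$
In particular, $\square_{u,v}\equiv0$ if and only if $u\perp n_v$. Symmetrically, for $u\ne0$ the set $N_u=\{v:\square_{u,v}\equiv0\}$ is a linear hyperplane.

\smallskip
\textit{Step 2: the cost is bilinear.} If $v,v'$ are linearly independent, then so are $n_v,n_{v'}$. Indeed, suppose that both are parallel to $n\ne0$. The hyperplane $N_n$ contains a nonzero $v_0\in\mathrm{span}(v,v')$. For nonzero $u\perp n$, the hyperplane $N_u$ contains $v$ and $v'$, hence $v_0$. Then $n_{v_0}$ is orthogonal to both $n$ and $n^\perp$, which is impossible.

The function $c(\cdot,y)-c(\cdot,y+v)$ increases along $n_v$. For linearly independent $y,y'$, apply Lemma \ref{lem:ridge} to
$$[c(\cdot,0)-c(\cdot,y')]+[c(\cdot,y')-c(\cdot,y)]=c(\cdot,0)-c(\cdot,y).$$
It shows that $c(\cdot,y)$ is affine, hence linear by the normalization. By symmetry $c$ is also linear in $y$, so $c(x,y)=-\la x,My\ra$. The matrix $M$ is invertible because $P_v\ne\R^D$ for $v\ne0$.

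\smallskip
\textit{Step 3: the maps and the loss.} Let $(f,g)$ be any dual pair of $T_\theta$ and set $\Psi_\theta=-f$. Then $\Psi_\theta(x)=\max_y[\la x,My\ra+g(y)]$ is convex, and $MT_\theta$ is a continuous selection of its subgradients. Hence $\Psi_\theta$ is $C^1$ with gradient $MT_\theta$. Surjectivity gives $-g(y)=\overline{\Psi_\theta}(My)$. So the dual pair is unique up to constants, and \eqref{eq:gap} gives the loss with $b=h+c$.

If $T_\theta=\mathrm{id}$ for some $\theta$, then $M=\nabla^2\Psi_\theta$ is symmetric positive definite. In this case $c$ differs from the stated quadratic cost by a separable function.
\end{proof}

\noindent As an example, \textit{Knothe--Rosenblatt maps have no admissible loss for $D\ge2$}, although they are limits of OT maps \cite{knothe}. Indeed, increasing triangular homeomorphisms are closed under shifts. They are universal, because they can match any two point clouds of equal size with distinct first coordinates. But no invertible $M$ makes $MJ$ symmetric for all lower triangular $J$ with positive diagonal: diagonal $J$ force $M$ to be diagonal, and then every other $J$ fails. Likelihood training avoids this obstruction by using the density of $p_0$, which \eqref{eq:loss} cannot access.

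\section{Uniqueness of the Dual Loss}
In this section, we fix the family of Brenier maps, drop stability and strictness, and allow minibatches of any size.

Let $\mathcal C$ consist of the $C^\infty$ functions $\Psi$ with $\lambda I\preceq\nabla^2\Psi\preceq\lambda^{-1}I$ for some $\lambda=\lambda(\Psi)>0$. This class is closed under conjugation. A \textit{loss with batch size $k$} is any collection of continuous functions $\ell_\Psi(x^1,\dots,x^k,y^1,\dots,y^k)$, $\Psi\in\mathcal C$. We write $\LL(\Psi;p_0,p_1)$ for its expectation over independent $x^i\sim p_0$ and $y^i\sim p_1$. Consistency is defined as in Section \ref{sec:main}, with $T_\Psi=\nabla\Psi$, and again extends to all $p_0\in\Pc$. The dependence on $\Psi$ is unrestricted, so it may involve derivatives, log-determinants or ODE solutions.

\begin{theorem}\label{thm:unique}
Let $D\ge2$ and consider a consistent loss on $\mathcal C$ with batch size $k$.
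\begin{enumerate}
\item[(a)] If $k=1$, there are a constant $a\ge0$ and a continuous function $b$ such that
$$\ell_\Psi(x,y)=a\big(\Psi(x)+\overline\Psi(y)\big)+b(x,y)\quad\text{for all }\Psi,x,y.$$
\item[(b)] For any $k$ and any $z'=(x',y')$, there is $a(z')\ge0$ with the following property. Let $\Psi,\Phi\in\mathcal C$ satisfy $\nabla\Psi(x')=\nabla\Phi(x')=y'$. Let $\mu,\nu\in\Pc$, and put $p_0=(1-\eps)\delta_{x'}+\eps\mu$ and $p_1=(1-\eps)\delta_{y'}+\eps\nu$. Then, as $\eps\to0$,
$$\LL(\Phi;p_0,p_1)-\LL(\Psi;p_0,p_1)=a(z')\big[\LL_{OT}(\Phi)-\LL_{OT}(\Psi)\big]+O(\eps^2).$$
\end{enumerate}
\end{theorem}

\begin{proof}
We start with an interpolation fact. Suppose that finitely many triples $(x_i,y_i,\psi_i)$ satisfy
\begin{equation}\label{eq:interp}
\psi_j>\psi_i+\la y_i,x_j-x_i\ra\quad\text{for all }i\ne j.
\end{equation}
Then some $\Psi\in\mathcal C$ has $\Psi(x_i)=\psi_i$ and $\nabla\Psi(x_i)=y_i$ for all $i$. To see this, consider $\max_i[\psi_i+\la y_i,x-x_i\ra+\lambda\|x-x_i\|^2]$. For small $\lambda>0$, only the $i$-th term is active near $x_i$. This function is $\lambda\|x\|^2$ plus a convex piecewise affine function, and it suffices to mollify the latter with an even kernel of small support.

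In particular, two points $(x,y),(x',y')$ with $\la x-x',y-y'\ra>0$ lie on the graph of some $\nabla\Psi$. Moreover, writing
$$B_\Psi(x,y):=\Psi(x)+\overline\Psi(y)-\la x,y\ra,$$
we can give $B_\Psi(x,y')=\Psi(x)-\Psi(x')-\la y',x-x'\ra$ any value in $(0,\la x-x',y-y'\ra)$.

\smallskip
\textit{Step 1: the first-order term.} Translating the two spaces, we may assume $z'=(0,0)$. Let $\mathcal C_0=\{\Psi\in\mathcal C:\nabla\Psi(0)=0\}$. By consistency at $p_0=\delta_0$, the value $\ell^0$ of $\ell_\Psi$ on the zero batch is the same for all $\Psi\in\mathcal C_0$.

Let $F_\Psi(x)$ be the sum of $\ell_\Psi-\ell^0$ over the $k$ batches in which one source sample is $x$ and all other samples are $0$. Define $H_\Psi(y)$ in the same way using target samples. Both functions are continuous and vanish at $0$. For the mixtures in (b),
\begin{equation}\label{eq:expand}
\LL(\Psi;p_0,p_1)=\ell^0+\eps\Big[\int F_\Psi\,d\mu+\int H_\Psi\,d\nu\Big]+O(\eps^2).
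\end{equation}
Every point of the open cone $\mathcal O=\{(x,y):\la x,y\ra>0\}$ lies on the graph of $\nabla\Psi$ for some $\Psi\in\mathcal C_0$. Consistency with $\mu=\delta_x$ and $\nu=\delta_y$ shows that the minimum
$$G(x,y):=\min_{\Phi\in\mathcal C_0}\,[F_\Phi(x)+H_\Phi(y)],\qquad (x,y)\in\mathcal O,$$
is attained by every such $\Psi$.

\smallskip
\textit{Step 2: the form of $G$.} Fix $(\bar x,\bar y)\in\mathcal O$ and a small product of balls $U\times U'\subset\mathcal O$ around it. Take $x_1,x_2\in U$ and $y_1,y_2\in U'$ with $\la x_1-x_2,y_1-y_2\ra>0$, and set
$$\psi_1=\tfrac12\la\bar x,\bar y\ra,\qquad\psi_2=\psi_1+\tfrac12\la y_1+y_2,x_2-x_1\ra.$$
These two triples satisfy \eqref{eq:interp}. If the balls are small enough, then also $0<\psi_i<\la x_i,y_i\ra$, so the triple $(0,0,0)$ can be added. Thus one $\Psi\in\mathcal C_0$ attains the minimum at both $(x_1,y_1)$ and $(x_2,y_2)$. Using it as a competitor at the crossed points gives
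$$G(x_1,y_1)+G(x_2,y_2)\ge G(x_1,y_2)+G(x_2,y_1).$$
So $\phi_{12}:=G(\cdot,y_1)-G(\cdot,y_2)$ increases along $y_1-y_2$ on $U$.

For non-collinear $y_1,y_2,y_3\in U'$, apply Lemma \ref{lem:ridge} to $\phi_{12}+\phi_{23}=\phi_{13}$. It gives $\nabla\phi_{ij}=a_{ij}(y_i-y_j)$ with constants $a_{ij}\ge0$, and comparing gradients yields $a_{12}=a_{23}=a_{13}$. Since $D\ge2$, any two pairs of distinct points are linked by a chain of non-collinear triples. So all these constants equal one number $a\ge0$, and $G_0:=G-a\la x,y\ra$ is separable on $U\times U'$.

The function $\la x,y\ra$ is not separable on any open set, so $a$ is locally constant on $\mathcal O$. The cone $\mathcal O=\{\|x+y\|>\|x-y\|\}$ is connected for $D\ge2$. Hence one constant $a=a(z')$ makes $G_0$ locally separable on all of $\mathcal O$.

\smallskip
\textit{Step 3: proof of (b).} Let $\Psi\in\mathcal C_0$, $\bar x\ne0$ and $\bar y=\nabla\Psi(\bar x)$, so that $(\bar x,\bar y)\in\mathcal O$. For $x,\tilde x$ near $\bar x$,
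\begin{align*}
F_\Psi(\tilde x)-F_\Psi(x)&\ge G(\tilde x,\nabla\Psi(x))-G(x,\nabla\Psi(x))\\
&=a\la\tilde x-x,\nabla\Psi(x)\ra+G_0(\tilde x,\bar y)-G_0(x,\bar y).
\end{align*}
Exchanging $x$ and $\tilde x$, we see that $F_\Psi-a\Psi-G_0(\cdot,\bar y)$ has increments $O(\|\tilde x-x\|^2)$. It is therefore constant near $\bar x$.

For $\Phi\in\mathcal C_0$, the segment from $(\bar x,\nabla\Psi(\bar x))$ to $(\bar x,\nabla\Phi(\bar x))$ lies in $\mathcal O$. It is covered by finitely many products of balls on which $G_0$ is separable. So $G_0(\cdot,\nabla\Phi(\bar x))-G_0(\cdot,\nabla\Psi(\bar x))$ is constant near $\bar x$.

It follows that the continuous function $F_\Phi-F_\Psi-a(\Phi-\Psi)$ is locally constant on $\R^D\setminus\{0\}$, hence constant. The same reasoning applies to $H$ and the conjugates. Evaluating at $0$ and using $\overline\Psi(0)=-\Psi(0)$, we obtain
\begin{equation}\label{eq:FH}
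\begin{aligned}
F_\Phi(x)-F_\Psi(x)&=a\,[B_\Phi(x,0)-B_\Psi(x,0)],\\
H_\Phi(y)-H_\Psi(y)&=a\,[B_\Phi(0,y)-B_\Psi(0,y)].
\end{aligned}
\end{equation}
Since $B_\Psi(x,0)+B_\Psi(0,y)=\Psi(x)+\overline\Psi(y)$, substitution into \eqref{eq:expand} proves (b).

\smallskip
\textit{Step 4: proof of (a).} Let $k=1$. In the original coordinates, \eqref{eq:FH} says that if the graphs of $\nabla\Psi$ and $\nabla\Phi$ both contain $z'$, then
\begin{equation}\label{eq:cross}
\ell_\Phi-\ell_\Psi=a(z')\,(B_\Phi-B_\Psi)\quad\text{on }\{x=x'\}\cup\{y=y'\}.
\end{equation}
Suppose that $\la x-x',y-y'\ra>0$. Choose $\Psi,\Phi$ whose gradient graphs contain both $z=(x,y)$ and $z'$, with $B_\Phi(x,y')\ne B_\Psi(x,y')$. At the point $(x,y')$, relation \eqref{eq:cross} applies for both $z$ and $z'$, so $a(z)=a(z')$. Any two points are related in this way to a common point $(\xi,\xi)$ with $\|\xi\|$ large. Hence $a$ is constant.

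Put $R_\Psi=\ell_\Psi-aB_\Psi$ and fix $(x,y)$. Consider the potentials with $\nabla\Psi(x)\ne y$. By \eqref{eq:cross}, the value $R_\Psi(x,y)$ is determined by $v=\nabla\Psi(x)-y$ alone. It is also determined by $u=x-\nabla\overline\Psi(y)$ alone. By interpolation, every pair with $\la u,v\ra>0$ occurs. As a function of $v$, this value is thus constant on each half-space $\{\la u,\cdot\ra>0\}$, and so on $\R^D\setminus\{0\}$.

We conclude that $R_\Psi=R_\Phi$ outside the two graphs, and everywhere by continuity. This proves (a).
\end{proof}

\noindent By (a), a loss with $k=1$ that is consistent for independent samples equals $a\LL_{OT}(\Psi)+\mathrm{Const}(\pi)$ under \textit{every} compactly supported plan $\pi$. The identities of \cite{ofm} and \cite{note} correspond to $a=2$ and $a=1$. The condition $D\ge2$ is needed: on the line, increasing maps are also optimal for the cost $(x-y)^4$, whose gap is a different consistent loss.

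\section{Necessity of the Convex Conjugate}
In this section, we show that no choice of loss or batch size can replace the inner optimization by a fixed amount of computation and keep the accuracy guarantee of the dual loss.

We say that a loss has a \textit{bounded budget} if there are a number $N$ and an algorithm of the following kind. Given a batch and a random seed, it queries $\Psi$ at no more than $N$ adaptively chosen points. It receives the value and all derivatives at each of them, and returns an unbiased estimate of $\ell_\Psi$ on that batch. The algorithm has \textit{bounded second moments} if, for each batch, the second moment of its output is bounded on every set of potentials with $\frac12I\preceq\nabla^2\Psi\preceq2I$ and bounded $\Psi(0),\nabla\Psi(0)$.

For comparison, let $p_1=\nabla\Psi\#p_0$ and $\nabla^2\Phi\preceq2I$. The dual loss then satisfies the standard bound (see, e.g., \cite{hutter})
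$$\|\nabla\Phi-\nabla\Psi\|^2_{L^2(p_0)}\le4\int B_\Phi(x,\nabla\Psi(x))\,dp_0(x)=4\big[\LL_{OT}(\Phi)-\LL_{OT}(\Psi)\big].$$

\begin{theorem}\label{thm:budget}
Consider a consistent loss on $\mathcal C$ with batch size $k$ and a bounded budget. Suppose that either $D\ge2$ and the algorithm is deterministic, or $D\ge5$ and it has bounded second moments. Then $a\equiv0$ in Theorem \ref{thm:unique}.

Consequently, for $k=1$ the loss does not depend on $\Psi$. For any $k$, with $\Psi=\frac12\|\cdot\|^2$ and $\Phi=\|\cdot\|^2$, there are no $A<\infty$ and $\beta>\frac12$ such that
\begin{equation}\label{eq:calib}
\|\nabla\Phi-\nabla\Psi\|^2_{L^2(p_0)}\le A\big[\LL(\Phi;p_0,p_0)-\LL(\Psi;p_0,p_0)\big]^\beta
\end{equation}
for all smooth densities $p_0$ supported in the unit ball.
\end{theorem}

\begin{proof}
As before, assume $z'=(0,0)$, and fix $y_0$ with $\|y_0\|=2$. Running the algorithm on $k+1$ batches gives an unbiased estimate of $H_\Psi(y_0)$ with at most $N'=(k+1)N$ queries. For potentials in $\mathcal C_0$ that vanish at $0$, formula \eqref{eq:FH} reads
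\begin{equation}\label{eq:conj}
H_\Phi(y_0)-H_\Psi(y_0)=a\,[\overline\Phi(y_0)-\overline\Psi(y_0)].
\end{equation}
We hide the maximizer defining $\overline\Psi(y_0)$ in nested balls, as in classical oracle lower bounds \cite{ny}.

\smallskip
\textit{Step 1: the potentials.} Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ on the ball of radius $\frac12$. Take $0<\rho<\eta<\frac14$. Let $W$ be a maximal $3\rho$-separated subset of the ball of radius $\eta$, so that $|W|\ge(\eta/(3\rho))^D$. We take $\rho$ small enough that $|W|\ge2$.

For a word $w\in W^n$, put
$$m_0=y_0,\qquad m_j=m_{j-1}+\rho^{j-1}w_j,\qquad \chi_j(x)=\chi\big((x-m_j)/\rho^j\big).$$
Let $K_j$ be the closed ball with center $m_j$ and radius $\rho^j$. These balls are nested, and different prefixes $(w_1,\dots,w_j)$ give disjoint balls $K_j$. Define
$$\Psi_w(x)=\tfrac12\|x\|^2-\sum_{j=1}^n\la m_j-m_{j-1},x-m_{j-1}\ra\,\chi_{j-1}(x),\qquad\Phi_w=\Psi_w-\eta\rho^{2n}\chi_n.$$
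The $j$-th summand is supported in $K_{j-1}$ and is affine on $K_j$. So the Hessians of the $n+1$ perturbations are nonzero on disjoint sets. Each has norm at most $C_\chi\eta$, where $C_\chi$ depends only on $\chi$.

Fix $\eta$ so that $C_\chi\eta\le\frac12$. Then both potentials have Hessians between $\frac12I$ and $2I$, and both equal $\frac12\|x\|^2$ near $0$. Both have gradient $y_0$ at $m_n$. Therefore
\begin{equation}\label{eq:diff}
\overline{\Phi_w}(y_0)-\overline{\Psi_w}(y_0)=\eta\rho^{2n}.
\end{equation}

\textit{Step 2: the smallest ball is rarely found.} Fix the seed and run the estimator on $\Psi_w$. For a query outside $K_n$, let $j\ge1$ be the first index such that the query is outside $K_j$. The query and $j$ determine $w_1,\dots,w_{j-1}$. Together with $w_j$, they determine the answer.

Thus the run up to its first query in $K_n$ can be reconstructed from a list of fewer than $N'$ pairs $(j,w_j)$, and that query determines $w$. So the run queries $K_n$ for at most $(n|W|)^{N'}$ words. Averaging over the seed, we find a word $w$ for which it does so with probability
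$$P_n\le(n|W|)^{N'}|W|^{-n}.$$

\textit{Step 3: conclusion.} Unless $K_n$ is queried, the runs on $\Psi_w$ and $\Phi_w$ with the same seed coincide. For a deterministic algorithm and large $n$, the bound $P_n<1$ forces $P_n=0$. Then \eqref{eq:conj} and \eqref{eq:diff} give $a=0$.

If the second moments of our estimator are at most $\sigma^2$, the Cauchy--Schwarz inequality gives
$$a\eta\rho^{2n}\le2\sigma\sqrt{P_n}.$$
For $D\ge5$, we can choose $\rho$ so small that $|W|>\rho^{-4}$. Letting $n\to\infty$ again gives $a=0$.

The claim for $k=1$ now follows from Theorem \ref{thm:unique}(a). If \eqref{eq:calib} held, mollification would extend it to $p_0=(1-\eps)\delta_0+\eps\delta_x$ with $\|x\|=\frac12$. Its left side would be $\eps/4$, while its right side is $O(\eps^{2\beta})$ by Theorem \ref{thm:unique}(b). This is impossible for $\beta>\frac12$.
\end{proof}

\noindent Theorem \ref{thm:budget} makes no claim about randomized algorithms for $D\le4$. It also does not cover estimators with an unbounded random number of queries \cite{rhee}, or methods that train an auxiliary model of the conjugate \cite{amos}.

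\medskip
\noindent\textit{The dual loss appears in both Flow Matching and Action Matching because, for $D\ge2$, it is the only consistent loss for Brenier maps on a pair of independent samples, up to scale and a constant. Changing the universal class of vector fields can only lead an admissible method to another OT problem. A method of a different kind must leave this setting, for example by using larger batches, a known density, or a preference among exact transports.}

\end{document}
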